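\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\id}{id}

\title{Nonsmooth Convex Optimization from Noisy Comparisons\\
with a Few Answers per Rater}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to minimize the average loss of a population of raters over the
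unit ball of $\R^d$ from noisy pairwise comparisons. Each rater has her own
Lipschitz loss, and only the average is assumed convex. A rater answers through
a known transfer function and can be asked at most $m$ questions. This model
combines the two oracles of Kovalev, Stonyakin and Gasnikov, whose guarantees
for general transfer functions remain valid in it. We ask how far those
guarantees can be improved. For Bradley--Terry and Thurstone raters, every fixed
$m\ge2$ and $q=2\lceil m/2\rceil$, we prove that expected error $\eps$ takes
\[
\Theta\big(d^{\,1-1/q}\,\eps^{-2-2/q}\big)
\]
comparisons once $\eps$ is polynomially small in $1/d$. The lower bound allows
arbitrary adaptive questions, so no fixed $m$ gives the rate $\eps^{-2}$. Two
answers per rater give $\Theta(\sqrt d/\eps^{3})$, which is provably better in
$d$ than one answer allows. For one answer per rater, we also prove a lower bound
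for every odd transfer function whose linearization error has exact order
$T^{1+q}$. In our model it shows that the known rates $N^{-q/(2(1+q))}$ (convex,
$q\le1$) and $N^{-q/(1+q)}$ (strongly convex, $q\le\frac12$) are optimal in the
budget $N$.
\end{abstract}

\section{Introduction}

Preference data are usually collected from many people, each of whom answers
only a few questions. These people disagree with one another, and each of them
also makes mistakes. If the goal is to serve them well on average, we arrive at
the problem
\[
\min_{x\in Q}f(x),\qquad f(x)=\E_\xi f_\xi(x),
\]
where $f_\xi$ is the loss of rater $\xi$. We ask how many comparisons are needed
when $f$ is convex but not smooth, and how the answer depends on the number $m$
of questions that one rater will answer.

\paragraph{The observation model.}
Kovalev, Stonyakin and Gasnikov \cite{KSG} treat the two sources of noise
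separately. Their Stochastic Order Oracle has many raters who never err, and it
does not identify the minimizer. Their Preference Oracle has a single rater,
whose mean answer is $\psi(f(x)-f(y))$. If $\psi(t)=\lambda t+O(|t|^{1+q})$, their
method ARDG has error $N^{-q/(2(1+q))}$ for $q<1$ and $N^{-1/4}$ for $q\ge1$.
They match these exponents only among methods that obey a budget on the probing
radii.

We keep both sources of noise: rater $\xi$ gives an answer with mean
$\psi(f_\xi(x)-f_\xi(y))$. The analysis of ARDG still applies, because $\psi$ is
nearly linear on small gaps and so nearly commutes with the average over raters.
One might hope to remove the remaining bias by comparing distant points, by
extrapolating in the radius, or by cross-examining a rater on related pairs. Our
lower bounds limit all such strategies at once.

\paragraph{Our contribution.}
\begin{itemize}
\item \textbf{A lower bound for any number of answers per rater}
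(Theorem~\ref{thm:lower}). Let $\psi$ be smooth and odd, with $\psi'(0)>0$ and
$|\psi|<1$. Let $q+1$ be the first degree above $m$ that occurs in the Taylor
series of $\psi^{-1}$. For $N\ge d^2$, every algorithm has worst-case error
$\Omega\big(d^{\frac{q-1}{2(1+q)}}N^{-\frac{q}{2(1+q)}}\big)$. The hard objective
is linear, while the individual losses are Lipschitz but not convex.
\item \textbf{A matching method} (Theorem~\ref{thm:upper}). For $m\ge2$ and $N$
above a polynomial in $d$, this rate is attained with no logarithmic loss. The
method uses pairs of answers to find the directions in which raters have large
gradients.
\item \textbf{One answer per rater} (Theorem~\ref{thm:one}). For $m=1$, $N\ge d$
and every odd $\psi$ with exact linearization exponent $q>0$, the error is
$\Omega\big((d/N)^{q/(2(1+q))}\big)$. A version holds under strong convexity. This
separates $m=1$ from $m=2$. It also shows that the $q$-dependent exponents of
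\cite{KSG} are optimal for populations, with no radius budget.
\end{itemize}

\paragraph{Related work.}
Convex optimization with a single noisy rater was studied in \cite{JNR,SKM,Lu,KSG}.
For such a rater, a known logistic or probit link can be inverted without bias by
repeating a question a random, unbounded number of times \cite{CES,KSG}. Our
oracle with $m=1$ was considered by Chen, Scheinberg and Xiong \cite{CSX}. They
give tight bounds for estimating a gradient at a point, and upper bounds for
finding stationary points. That small utility differences reveal a mixed logit
population is known in econometrics \cite{Fox}.

For finitely many alternatives, heterogeneous Bradley--Terry raters were studied
in \cite{GHY}. Aiyer and Shao \cite{AS} ask how many repeated comparisons such
raters must provide for ranking. They use the fact that a fixed number of
repetitions estimates only a polynomial in the win probability. This fact is also
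our starting point. On a continuous domain it no longer prevents convergence,
since the gaps can be made small, and the question becomes one of rates. We know
of no earlier lower bound for convex optimization that accounts for the number of
questions per rater.

Exponents of the form $q/(2(1+q))$ were shown in \cite{Hu} to be optimal for
abstract gradient oracles whose bias is chosen by an adversary. Here the bias must
come from one population, consistently over all queries. We build it by moment
matching in the spirit of \cite{LNS}. Our method uses the pyramid construction of
\cite{NY,Agarwal}, accelerated stochastic approximation with smoothing
\cite{Lan,DBW}, and concentration of symmetric differences as in \cite{Shamir}.

\section{Setup and Main Definitions}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\B$ is the unit ball
of $\R^d$, and $Q=\B$. Losses are $1$-Lipschitz. Radius $R$ and Lipschitz constant
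$M$ reduce to this case on replacing $\psi(t)$ by $\psi(MRt)$. The letters $c,C$
denote positive constants that depend only on $\psi$ and $m$ and may change from
line to line.

\begin{definition}[Populations]
For $\mu\ge0$, $\mathcal P_\mu$ is the class of laws of a random $1$-Lipschitz
function $f_\xi:Q\to\R$ whose mean $f=\E f_\xi$ is $\mu$-strongly convex.
\end{definition}

\begin{definition}[Oracle with $m$ answers per rater]
Raters $\xi_1,\xi_2,\dots$ are drawn independently from the population. At each
step the algorithm picks a pair $(x,y)\in Q\times Q$ and a rater $i$ who has
answered fewer than $m$ times. It observes $O\in\{\pm1\}$ with
\[
\E[O\mid\text{all raters, the past, the query}]
=\psi\big(f_{\xi_i}(x)-f_{\xi_i}(y)\big).
\]
\end{definition}

Algorithms may be randomized and adaptive, may return to earlier raters, and know
$\psi$.

\begin{definition}[Minimax risk]
With the infimum over algorithms that make at most $N$ comparisons and output
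$\hat x\in Q$,
\[
\cL_N^{m}(\mu):=\inf\ \sup_{\mathcal P_\mu}\ \E[f(\hat x)-f^*],
\qquad f^*:=\min_Qf.
\]
\end{definition}

\section{Several Answers per Rater}

\begin{assumption}[Smooth link]\label{as:smooth}
The function $\psi:\R\to(-1,1)$ is odd and $C^\infty$, and $\lambda:=\psi'(0)>0$.
Let $\sum_ja_jz^j$ be the Taylor series at $0$ of its local inverse. There is an
index $j>m$ with $a_j\ne0$, and $q+1$ denotes the least such index.
\end{assumption}

Since $\psi$ is odd, $q$ is even and $q\ge\max\{m,2\}$. Up to scaling, the
Bradley--Terry and Thurstone links have inverses $\operatorname{artanh}$ and
$\operatorname{erf}^{-1}$. All odd coefficients of both are positive, so
$q=2\lceil m/2\rceil$ for these links.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:smooth}, for all $m\ge1$, $d\ge1$ and $N\ge d^2$,
\[
\cL_N^{m}(0)\ \ge\ c\,d^{\frac{q-1}{2(1+q)}}\,N^{-\frac{q}{2(1+q)}}.
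\]
\end{theorem}

The theorem rests on a one-dimensional population whose mean has slope of order
$w^q$. Any $m$ questions see the sign of this slope only at order $w^{1+q}$.

\begin{lemma}[Hidden slope]\label{lem:hidden}
Under Assumption~\ref{as:smooth}, for every $w\in(0,1]$ there is a random
$1$-Lipschitz function $\varphi$ on $[-1,1]$ with $\E\varphi(x)=cw^qx$ and
\[
\Big|\E\prod_{l=1}^n\psi\big(\varphi(s_l)-\varphi(t_l)\big)\Big|\le Cw^{1+q}
\]
for every odd $n\le m$ and all $s_1,t_1,\dots,s_n,t_n\in[-1,1]$.
\end{lemma}

To see the idea, consider a loss with a single jump of height $A$. However the
questions are placed, the answer probabilities are polynomials of degree at most
$m$ in $\psi(A)$. No such polynomial reproduces $A$ through order $q+1$. A
Lipschitz loss can imitate a jump of height $w$ by a ramp of width $w$, but one
ramp hides only a change of order $w^{1+q}$ in $f$. We therefore use about $1/w$
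ramps with independent centered heights. Their interactions are polynomial in the
density of the ramps, and we cancel them by mixing several densities. The proofs
are in Appendix~\ref{app:lower}.

\subsection{Matching Upper Bound}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:smooth}, for all $m\ge2$, $d\ge1$ and $N\ge Cd^{C}$,
\[
\cL_N^{m}(0)\ \le\ C\,d^{\frac{q-1}{2(1+q)}}\,N^{-\frac{q}{2(1+q)}}.
\]
\end{theorem}

The method and the proof are in Appendix~\ref{app:upper}.
Table~\ref{tab:rates} lists the resulting rates.

\begin{table}[ht]
\centering
\caption{Error for Bradley--Terry and Thurstone populations with a convex mean,
for $N\ge Cd^C$.}
\label{tab:rates}
\smallskip
\begin{tabular}{@{}llcc@{}}
\toprule
Result & Answers per rater & Upper bound & Lower bound\\
\midrule
ARDG \cite{KSG}, see Section~\ref{sec:one} & $1$
 & $O(d^{3/4}N^{-1/4})$ & ---\\
Theorem~\ref{thm:one} & $1$ & --- & $\Omega(d^{1/3}N^{-1/3})$\\
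Theorems~\ref{thm:lower}, \ref{thm:upper} & $2$
 & $O(d^{1/6}N^{-1/3})$ & $\Omega(d^{1/6}N^{-1/3})$\\
Theorems~\ref{thm:lower}, \ref{thm:upper} & $3$ or $4$
 & $O(d^{3/10}N^{-2/5})$ & $\Omega(d^{3/10}N^{-2/5})$\\
Theorems~\ref{thm:lower}, \ref{thm:upper} & $5$ or $6$
 & $O(d^{5/14}N^{-3/7})$ & $\Omega(d^{5/14}N^{-3/7})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Discussion.}
The exponent of $N$ has the form found in \cite{KSG}, with $q$ now the best
linearization exponent of a degree-$m$ polynomial in $\psi$. Thus repeating one
question already gives the optimal exponent. The exponent does not stop at
$\frac14$, because our method first finds coordinates in which smoothing costs
almost nothing.

The factor $d^{1-1/q}$ in the number of comparisons is sublinear. A gradient
estimate at radius $h$ has bias of order $h^q$. Along a unit vector $u$, however,
the bias is also proportional to the typical size of $\partial_uf_\xi$. The
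gradients have norm at most one, so this size is $O(d^{-1/2})$ on a subspace of
half the dimension. Products of two answers from one rater reveal such a subspace.
We probe it at a larger radius and recurse on its complement. The next section
shows that this gain is impossible with single answers.

\section{One Answer per Rater}\label{sec:one}

For $m=1$ no smoothness is needed. As in \cite{KSG}, put
$\rho(T):=\sup_{|t|\le T}|\psi(t)-\lambda t|$.

\begin{assumption}[Exact exponent]\label{as:exact}
The function $\psi:\R\to[-1,1]$ is odd and measurable. There are
$\lambda,q,L_0,L,T_0>0$ with $L_0T^{1+q}\le\rho(T)\le LT^{1+q}$ for all $T\le T_0$.
\end{assumption}

The expansions computed in \cite{KSG} verify this for the Thurstone and
Bradley--Terry links ($q=2$). They also cover Laplace noise ($q=1$), generalized
Gaussian noise of shape $\nu$ ($q=\nu$), and two-sided gamma noise of shape
$\alpha\in(\frac12,1)$ ($q=2\alpha-1$).

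\begin{theorem}\label{thm:one}
Under Assumption~\ref{as:exact}, for all $N\ge d\ge1$ and $0\le\mu\le\frac18$,
\[
\cL_N^{1}(\mu)\ \ge\ c\min\Big\{\Big(\frac dN\Big)^{\frac q{2(1+q)}},\
\frac1\mu\Big(\frac dN\Big)^{\frac q{1+q}}\Big\},
\]
where the second term is absent if $\mu=0$. This remains true if the losses are
defined on $2\B$ and may be queried there.
\end{theorem}

The proof is in Appendix~\ref{app:one}.

\paragraph{Comparison with prior work.}
With one comparison per iteration, the proofs of Theorems~5 and~6 of \cite{KSG}
use two facts about the oracle. The answer is bounded by one, and at radius $h$
its mean differs from $\lambda(f(x)-f(y))$ by at most $\rho(2h)$. Both hold for a
population, by averaging over raters. Hence ARDG keeps its rates
$N^{-q/(2(1+q))}$ for $q\le1$ and, if $\mu>0$, $N^{-q/(1+q)}$ for $q\le\frac12$. By
Theorem~\ref{thm:one}, no algorithm improves these exponents for any one link that
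satisfies Assumption~\ref{as:exact}. For the Bradley--Terry and Thurstone links,
one answer per rater requires $\Omega(d/\eps^3)$ comparisons. Two answers need only
$O(\sqrt d/\eps^3)$ when $\eps\le cd^{-C}$.

\section{Conclusion}

For a population with a known smooth link and $m\ge2$ answers per rater, the
large-budget minimax rate in both $N$ and $d$ is fixed by one number. It is the
first degree above $m$ in the series of $\psi^{-1}$. For the Bradley--Terry and
Thurstone links the exponents of $N$ are $\frac13,\frac25,\frac37,\dots$, and they
never reach $\frac12$.

\paragraph{Limitations and open problems.}
Our hard populations contain nonconvex losses. The lower bounds therefore do not
apply to a single rater, or to populations in which every loss is convex, where we
expect faster rates for these two links. We have not optimized the threshold
$Cd^C$, or tracked how the constants depend on $m$ and on the noise level. The
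model assumes that a repeated question receives fresh noise. The rate for $m\ge2$
and nonsmooth links remains open.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Lower bound for several answers}\label{app:lower}

Both lower bounds first build a signed measure on losses and then turn it into a
population.

\begin{lemma}\label{lem:signed}
Let $\fm$ be a signed measure of total variation at most $Z$ on the $1$-Lipschitz
functions on an interval. There is a random $1$-Lipschitz $\varphi$ such that
$\E\Phi(\varphi)=Z^{-1}\int\Phi\,d\fm$ for every $\fm$-integrable $\Phi$ with
$\Phi(-\varphi)=-\Phi(\varphi)$.
\end{lemma}

\begin{proof}
Add $\fm^+/Z$ to the image of $\fm^-/Z$ under $\varphi\mapsto-\varphi$. Put the
remaining mass on the zero function.
\end{proof}

We call $x\mapsto\int\varphi(x)\,d\fm$ the \emph{mean} of $\fm$, and write
$\id(x)=x$.

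\subsection{Proof of Lemma~\ref{lem:hidden}}

Fix $1\le n\le m$ and the points $s_l,t_l$. Call
$\Delta_l\varphi:=\varphi(s_l)-\varphi(t_l)$ the gaps of $\varphi$, and put
$\Phi(\varphi):=\prod_l\psi(\Delta_l\varphi)$. No measure or constant below depends
on $n$ or on the points. Let $K:=2q+2$. Whenever $A\varphi$ is $1$-Lipschitz,
Taylor's theorem on $[-2,2]^n$ gives
\begin{equation}\label{eq:taylor}
\Phi(A\varphi)=\sum_{i=1}^{K-1}A^i\Phi_i(\varphi)
+O\Big(|A|^K\sum_l|\Delta_l\varphi|^K\Big).
\end{equation}
Here $\Phi_i$ is a homogeneous polynomial of degree $i$ in the gaps, with
coefficients bounded by $C$. Define
\[
R_u(x):=\min\{1,(x-u)_+/w\},\qquad I_i:=\int_\R\Phi_i(R_u)\,du .
\]
The integrand is bounded by $C$ and vanishes for $u\notin[-1-w,1]$.

\smallskip\noindent\emph{Step 1: a relation between the $I_i$.}
Write $[z^j]$ for a Taylor coefficient at $0$. For $1\le i\le q+1$ put
$\gamma_i:=[z^{q+1}](\psi^{-1}(z))^i/a_{q+1}$, so that $\gamma_1=1$. For every smooth
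$G$ with $G(0)=0$,
\[
\sum_{i=1}^{q+1}\gamma_i\,[A^i]G(A)=\frac{[z^{q+1}]\,G(\psi^{-1}(z))}{a_{q+1}} .
\]
This vanishes for $G=\psi^n$, because $n\le m<q+1$.

Suppose that none of the points $s_l,t_l$ lies in $(u,u+w)$. Then all gaps of $R_u$
belong to $\{0,\pm1\}$, so $A\mapsto\Phi(AR_u)$ is $0$ or $\pm\psi(A)^n$. Hence
$\sum_i\gamma_i\Phi_i(R_u)=0$. The other values of $u$ form a set of measure at most
$2mw$. Therefore
\begin{equation}\label{eq:relation}
\Big|\sum_{i=1}^{q+1}\gamma_iI_i\Big|\le Cw .
\end{equation}
In the next two steps we construct signed measures $\fm_i$, of total variation at
most $Cw^{-q}$, such that
\begin{equation}\label{eq:realize}
\int\Phi\,d\fm_i=I_i+O(w),\qquad 1\le i\le q+1 .
\end{equation}

\smallskip\noindent\emph{Step 2: the linear term.}
Let $\fm_1$ put mass $1/w$ on the function $w\id$. Its mean is $\id$. Since $\Phi_1$
is linear and $\int(R_u(s)-R_u(t))\,du=s-t$, we have $I_1=\Phi_1(\id)$. Now
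\eqref{eq:taylor} with $A=w$ gives \eqref{eq:realize}.

\smallskip\noindent\emph{Step 3: the higher terms.}
For $p\in[0,\frac12]$, let $X_j$ be independent variables equal to $2,-1,0$ with
probabilities $p/3$, $2p/3$, $1-p$. Then
\[
\E X_j^i=p\,\beta_i\quad(i\ge1),\qquad \beta_i:=\tfrac13\big(2^i+2(-1)^i\big).
\]
Note that $\beta_1=0$ and $\beta_i>0$ for $i\ge2$. Let $u$ be independent and uniform
on $[0,w)$, and put
\[
\varphi_p:=\sum_{j\in\mathbb Z:\ u+jw\in[-1-w,1]}X_jR_{u+jw}.
\]
The ramps rise on disjoint intervals, so $aw\varphi_p$ is $1$-Lipschitz for
$a\in[0,\frac12]$. Its expectation is zero. Given $u$, each gap of $\varphi_p$ is a
sum of at most $4/w$ independent centered terms bounded by $2$. Thus
$\E|\Delta_l\varphi_p|^K\le Cw^{-K/2}$, and \eqref{eq:taylor} yields
\begin{equation}\label{eq:expansion}
\E\Phi(aw\varphi_p)=\sum_{i=1}^{K-1}a^iw^i\,\E\Phi_i(\varphi_p)+O(w^{q+1}).
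\end{equation}

Expand $\Phi_i(\varphi_p)$ in the variables $X_j$. A monomial that involves exactly
$k$ distinct indices has expectation proportional to $p^k$. So
$\E\Phi_i(\varphi_p)$ is a polynomial in $p$ of degree at most $i$. Only the
monomials $X_j^i$ contribute to its linear coefficient, which equals
\[
\beta_i\,\E_u\sum_j\Phi_i(R_{u+jw})=\beta_iI_i/w .
\]

Vandermonde matrices are invertible. Hence there are finitely supported signed
measures $\alpha_i$ on $[0,\frac12]$, depending only on $K$, with
$\int a^k\,d\alpha_i(a)=\mathbf 1\{k=i\}$ for $0\le k<K$. For $2\le i\le q+1$ define
\[
\fm_i:=\frac{w^{1-i}}{\beta_i}\iint\Law(aw\varphi_p)\,d\alpha_i(a)\,d\alpha_1(p).
\]
This measure has mean zero and total variation at most $Cw^{-q}$. The two integrals
extract the coefficient of $a^ip$ from the sum in \eqref{eq:expansion}. So
$\int\Phi\,d\fm_i=I_i+O(w^{q+2-i})$, which implies \eqref{eq:realize}.

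\smallskip\noindent\emph{Step 4.}
Let $\fm:=\sum_i\gamma_i\fm_i$. Its mean is $\id$, and its total variation is at most
$Z:=Cw^{-q}$. By \eqref{eq:relation} and \eqref{eq:realize},
$|\int\Phi\,d\fm|\le Cw$. Point evaluations are odd functionals, and so is $\Phi$
when $n$ is odd. Lemma~\ref{lem:signed} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\emph{Step 1: the instances.}
Take $\varphi$ from Lemma~\ref{lem:hidden} and write $a=cw^q$ for its mean slope.
For $v\in\{\pm1\}^d$, a rater draws $\varphi$ and an independent uniform index
$i\le d$. Her loss is $x\mapsto v_i\varphi(x_i)$. The objective is
$f_v(x)=\frac ad\ip vx$. For $x\in\B$,
\begin{equation}\label{eq:hamming}
f_v(x)-f_v^*=\frac a{\sqrt d}\Big(1+\frac{\ip vx}{\sqrt d}\Big)
\ge\frac a{2\sqrt d}\Big\|x+\frac v{\sqrt d}\Big\|^2
\ge\frac{a}{2d^{3/2}}\,\#\{i:v_ix_i\ge0\}.
\end{equation}

\smallskip\noindent\emph{Step 2: the information in one answer.}
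For $n\le m$ pairs $(x^l,y^l)$ and signs $o_l$, let
\[
\pi_v:=\E\prod_{l\le n}\frac{1+o_l\,\psi(f_\xi(x^l)-f_\xi(y^l))}2 .
\]
Every factor lies in $[p_0,1-p_0]$, where $p_0:=(1-\max_{[-2,2]}|\psi|)/2>0$. Let $v'$
differ from $v$ only in coordinate $i$. Passing from $v$ to $v'$ negates the losses
of the raters with index $i$, who have probability $1/d$. Expand the product. Terms
with an even number of factors $\psi$ are unchanged, and Lemma~\ref{lem:hidden}
bounds the others. Thus $|\pi_v-\pi_{v'}|\le Cw^{1+q}/d$.

Fix the seed of the algorithm. The probability of a sequence of answers is then a
product of such quantities, one for each rater, in whatever order the raters are
addressed. So the conditional probability of the next answer is a ratio of two of
them. This ratio lies in $[p_0,1-p_0]$, and its denominator is at least $p_0^m$.
It therefore changes by at most $Cw^{1+q}/d$ when $v$ is replaced by $v'$. By the
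chain rule and the bound $\mathrm{KL}\le\chi^2$, the laws of the transcript satisfy
\[
\mathrm{KL}(P_v\|P_{v'})\le CNw^{2+2q}/d^2 .
\]

\smallskip\noindent\emph{Step 3.}
Choose $w=c(d^2/N)^{1/(2+2q)}\le1$ so that this divergence is at most $\frac12$.
Pinsker's inequality gives
$P_v(v_i\hat x_i\ge0)+P_{v'}(v'_i\hat x_i\ge0)\ge\frac12$. For uniform $v$, the count
in \eqref{eq:hamming} at $x=\hat x$ therefore has expectation at least $d/4$. Some
$v$ has expected error at least $a/(8\sqrt d)$, which is the claimed bound. \qed

\section{Upper bound for several answers}\label{app:upper}

\subsection{Preliminaries}

Put
\[
h:=(d^2/N)^{1/(2+2q)},\qquad \eps:=\frac{h^q}{\sqrt d},\qquad\text{so that}\quad
\eps^2=\frac{d}{h^2N}\ge\frac1N .
\]
We must reach error $C\eps$. The letter $P$ denotes known quantities bounded by
$(2d\log N)^C$. Finitely many occur. By enlarging the constant in the hypothesis
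$N\ge Cd^C$, we may assume $Ph\le1$ for each of them.

The oracle uses $\psi$ only on $[-2,2]$. We may therefore assume that its first
three derivatives are bounded on $\R$. To \emph{probe} a pair, ask a fresh rater
about it $m$ times and form
\[
Y:=\sum_{j\le m}a_j\,O_1\cdots O_j .
\]
Then $|Y|\le C$. If the rater's gap is $t$, the conditional mean of $Y$ is $t+r(t)$,
where $r(t):=\sum_{j\le m}a_j\psi(t)^j-t$. By the definition of $q$,
\begin{equation}\label{eq:r}
|r^{(i)}(t)|\le C|t|^{q+1-i}\qquad(t\in\R,\ i=0,1,2).
\end{equation}

\subsection{Rounding the problem}

We use the shallow-cut lemma \cite[Section~3.3]{GLS}. For a unit vector $u$, the set
$\{y\in\B:\ip uy\le\frac1{2d}\}$ lies in an explicit ellipsoid of volume at most
$e^{-c/d}\operatorname{vol}\B$, with $c$ universal. Put $r_0:=1/(4d^{3/2})$.

\begin{lemma}\label{lem:round}
With at most $N/2$ comparisons, and with probability at least $1-1/N$, one can find
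$z$ and $A\succ0$ with the following properties. The ellipsoid $z+A\B$ contains a
minimizer $x^*$, the ellipsoid $z+r_0A\B$ lies in $Q$, and $f\le f^*+P\eps$ on
$z+r_0A\B$.
\end{lemma}

\begin{proof}
\emph{Step 1: estimating differences.}
To estimate $f(x)-f(x')$, split the segment into $n_0=\lceil2/h\rceil$ equal pieces.
Probe the endpoints of a uniformly random piece and record $n_0Y$. This variable is
bounded by $C/h$, and by \eqref{eq:r} its bias is at most $Ch^q=C\sqrt d\,\eps$.

We will need at most $T_1=\lceil Cd^6\log^2N\rceil$ estimates. Each averages
$\lfloor N/(2mT_1)\rfloor$ probes. Since $1/(h\sqrt N)\le\eps$, Hoeffding's inequality
gives a known $\eta\in[\eps,P\eps]$ such that, with probability at least $1-1/N$, all
estimates are accurate to within $\eta$. We argue on this event. The procedure gives
up if it asks for more than $T_1$ estimates.

\emph{Step 2: one round.}
We maintain an ellipsoid $z+A\B$, initially $\B$, that contains
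$X:=\{x\in Q:f(x)\le f^*+\eps\}$. Put $G(y):=f(z+Ay)$. Define $\phi\in(0,\frac\pi2)$ by
$\tan\phi=r_0$, and fix an integer $J\le Cd^3\log N$ with $\cos^J\phi\le\eps$.

If $z+\frac1{4d}A\B\not\subset Q$, a hyperplane that separates one of its points from
$Q$ gives a shallow cut. Otherwise $\|A\|\le4d$, and we estimate the $2d$ differences
$G(\pm e_i/(4d))-G(0)$. If all estimates are at most $(2J+3)\eta$, we stop. If not, we
have a point $p$ with $\|p\|=\frac1{4d}$ and $G(p)-G(0)>(2J+2)\eta$.

In that case take an orthonormal basis $u_1,\dots,u_{d-1}$ of $p^\perp$ and put
\[
b_i^\pm:=\cos\phi\,\big(\cos\phi\;p\pm\sin\phi\,\|p\|u_i\big).
\]
Estimate each $G(b_i^\pm)-G(p)$. If some estimate exceeds $-\eta$, replace $p$ by that
point and repeat. A move multiplies $\|p\|$ by $\cos\phi$ and lowers $G(p)$ by at most
$2\eta$. After $J$ moves we would have $2\eta<G(p)-G(0)\le4d\|p\|\le\eps$, which is
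impossible. So after fewer than $J$ moves,
\[
G(b_i^\pm)\le G(p)\ \text{ for all }i,\qquad G(p)>G(0)+2\eta>f^*+\eps .
\]

Let $\hat p=p/\|p\|$. The vectors $p$ and $p-b_i^\pm$ generate the cone
\[
\mathcal C=\Big\{t\hat p+\sum_i\omega_iu_i:\ t\ge r_0\sum_i|\omega_i|\Big\}.
\]
If $y\in p+\mathcal C$, then $p$ is a convex combination of $y$, $0$ and the $b_i^\pm$,
with positive weight on $y$. So $G(y)\ge G(p)$ whenever $z+Ay\in Q$. Every $y\in\B$
with $\ip y{\hat p}\ge\frac1{2d}$ lies in $p+\mathcal C$, because
$\frac1{2d}-\|p\|\ge r_0\sqrt d$. Hence the shallow cut in direction $\hat p$
preserves $X$.

\emph{Step 3: termination.}
The set $X$ contains $x^*+\frac\eps2(Q-x^*)$. By volume, there are at most
$Cd^2\log N$ rounds. Each uses at most $2d(J+1)$ estimates, which justifies $T_1$.

Put $\Delta:=(2J+4)\eta$. When we stop, $G\le G(0)+\Delta$ on the convex hull of the
points $\pm e_i/(4d)$, and this hull contains $r_0\B$. Write $x^*=z+Ay^*$ with
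$\|y^*\|\le1$. Convexity gives $(1+r_0)G(0)\le r_0G(y^*)+G(-r_0y^*)$, so
$G(0)\le f^*+\Delta/r_0$. Thus $G\le f^*+P\eps$ on $r_0\B$.
\end{proof}

For the analysis, extend $f$ to the convex function
$\min_{x'\in Q}\{f(x')+\|x-x'\|\}$ on $\R^d$. Extend $f_\xi$ as
$f(x)+(f_\xi-f)(\Proj_Qx)$. Now change variables by putting
\[
S:=(I+A^{-2})^{-1/2},\qquad F_\xi(y):=f_\xi(z+Sy),\qquad F:=\E F_\xi,\qquad
Q':=S^{-1}(Q-z).
\]
We have $\|S\|\le1$ and $\|A^{-1}S\|\le1$. So each $F_\xi$ is $3$-Lipschitz, and $F$ is
convex and $1$-Lipschitz. On the event of Lemma~\ref{lem:round}, the point
$y^*:=S^{-1}(x^*-z)$ and the set $Q'$ satisfy
\begin{equation}\label{eq:rounded}
\|y^*\|^2\le5,\qquad r_0\B\subset Q',\qquad F\le f^*+P\eps\ \text{ on }r_0\B .
\end{equation}
Let $F_h(y):=\E F(y+hZ)$ with $Z\sim\cN(0,I)$. It is convex, $F_h\ge F$, and
$\nabla F_h$ is $h^{-1}$-Lipschitz. For now we allow queries anywhere in $\R^d$. The
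last step of the proof removes this allowance.

\subsection{The gradient estimator}

Write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

\begin{algorithm}[ht]
\caption{Estimate of $\nabla F_h(y)$ by halving the space, with batch size $n$}
\label{alg:grad}
\begin{algorithmic}[1]
\State $V\gets\R^d$, \ $g\gets0$
\While{$k:=\dim V\ge1$}
\State $s\gets h(k/d)^{1/3}$
\For{each of $\lceil k^6s^{-4}\rceil$ fresh raters}
\State draw $W\sim\cN(y,h^2I-s^2\Pi_V)$, \ $Z_0,Z_1,Z_2\sim\cN(0,\Pi_V)$, \
$\tau$ uniform on $[0,1]$
\State for $i=1,2$: put $U_i=\sqrt\tau Z_0+\sqrt{1-\tau}Z_i$ and get her answer $O_i$
on $(W+sU_i,\,W-sU_i)$
\State record
$\mathbf 1\{\tau\le1-\frac1k\}\,O_1O_2\,Z_1Z_2^\top/(\lambda^2s^2(1-\tau))$
\EndFor
\State $\hat\Gamma\gets$ symmetric part of the average record, as an operator on $V$
\State $V'\gets$ span of the $\lceil k/2\rceil$ lowest eigenvectors of $\hat\Gamma$
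\State probe $\lceil n(k/d)^{1/6}\rceil$ pairs $(W+sU,\,W-sU)$, with fresh $W$ as above
and $U\sim\cN(0,\Pi_V)$
\State $g\gets g+\Pi_{V'}\big(\text{average of }YU/(2s)\big)$, \quad
$V\gets V\cap(V')^\perp$
\EndWhile
\State \Return $g$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:grad}
Algorithm~\ref{alg:grad} makes at most $C(n+d^6h^{-4})$ comparisons, and each queried
point has law $\cN(y,h^2I)$. The error $e:=g-\nabla F_h(y)$ satisfies
\[
\|\E e\|\le C\eps,\qquad \E\|e\|^2\le C\eps^2+\frac{Cd}{h^2n}.
\]
\end{lemma}

\begin{proof}
The dimensions are $k=\lfloor d/2^j\rfloor$, so the count is a geometric sum. The law
of the queried points is clear from the construction. Consider one pass through the
loop, and condition on $V$. For $U\in V$ put
\[
G(U):=\frac{F_\xi(W+sU)-F_\xi(W-sU)}{s}.
\]
Given $\xi$ and $W$, this function is odd and $6$-Lipschitz. By Gaussian
concentration, each fixed moment of $G(U)$ is at most $C$, whatever the value of $k$.
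Gaussian integration by parts gives $\frac12\E[G(U)U]=\Pi_V\nabla F_h(y)$. Hence
\[
\E\frac{YU}{2s}=\Pi_V\nabla F_h(y)+b,\qquad b:=\frac1{2s}\E\big[r(sG(U))\,U\big].
\]

\emph{Step 1: a quadratic form that controls the bias.}
For fixed $\tau$ define
\[
\Gamma_\tau:=\E\big[\nabla G(U_1)\nabla G(U_2)^\top\big],\qquad
\Gamma:=\int_0^{1-1/k}\Gamma_\tau\,d\tau .
\]
Given $\xi,W,Z_0$, the two gradients are independent and identically distributed.
So $\Gamma_\tau$ and $\Gamma$ are positive semidefinite, with trace at most $36$.

Let $u\in V$ be a unit vector and put $\Psi:=r'(sG)$. Integration by parts gives
$\ip bu=\frac12\E[\Psi\,\partial_uG]$. Let a subscript $j$ denote the Hermite component
of degree $j$ in $U$. By \eqref{eq:r} and the moment bounds,
\[
\sum_{j\ge0}(j+1)\,\E\Psi_j^2=\E\Psi^2+\E\|\nabla\Psi\|^2\le Cs^{2q}.
\]
The vectors $U_1,U_2$ have correlation $\tau$, so
$u^\top\Gamma_\tau u=\sum_j\tau^j\,\E(\partial_uG)_j^2$. Cauchy--Schwarz now gives
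\begin{equation}\label{eq:bias}
\ip bu^2\le Cs^{2q}\sum_{j\ge0}\frac{\E(\partial_uG)_j^2}{j+1}
=Cs^{2q}\int_0^1u^\top\Gamma_\tau u\,d\tau
\le Cs^{2q}\Big(u^\top\Gamma u+\frac{36}k\Big).
\end{equation}

\emph{Step 2: two answers estimate $\Gamma$.}
Write $G_i=G(U_i)$. Integration by parts in $Z_1$ and $Z_2$ gives
$(1-\tau)\Gamma_\tau=\E[G_1G_2Z_1Z_2^\top]$. Given the rater and both queries,
$O_1O_2$ has mean
\[
\psi(sG_1)\psi(sG_2)=\lambda^2s^2G_1G_2+O\big(s^4(G_1^4+G_2^4)\big).
\]
Thus $\|\E\hat\Gamma-\Gamma\|\le Cks^2\le C/k$, since $dh\le1$. The squared Frobenius
norm of one record has mean at most $Ck^4s^{-4}$. After averaging,
$\E\|\hat\Gamma-\Gamma\|\le C/k$.

By the trace bound, the $\lceil k/2\rceil$ lowest eigenvalues of $\Gamma$ are at most
$72/k$. By Weyl's inequality, every unit $u\in V'$ then satisfies
$u^\top\Gamma u\le72/k+2\|\hat\Gamma-\Gamma\|$. Combining this with \eqref{eq:bias} and
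$q\ge2$,
\[
\E\|\Pi_{V'}b\|^2\le\frac{Cs^{2q}}k=C\eps^2\Big(\frac kd\Big)^{2q/3-1}
\le C\eps^2\Big(\frac kd\Big)^{1/3}.
\]

\emph{Step 3: summing the passes.}
Given $V'$, the pass adds $\Pi_{V'}\nabla F_h(y)+\Pi_{V'}b+\zeta$ to $g$. Here
$\zeta\in V'$ is centered, and
\[
\E\|\zeta\|^2\le\frac{Ck}{s^2\,n(k/d)^{1/6}}=\frac{Cd}{h^2n}\Big(\frac kd\Big)^{1/6}.
\]
The spaces $V'$ of the different passes form an orthogonal decomposition of $\R^d$.
Squared norms therefore add over the passes, and both sums are geometric. This gives
the bound on $\E\|e\|^2$. Also $\|\E e\|^2\le\sum\E\|\Pi_{V'}b\|^2\le C\eps^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Run Lemma~\ref{lem:round} and assume that it succeeds.

\smallskip\noindent\emph{Step 1: the cost of smoothing.}
Put $\kappa:=\sqrt d+3\sqrt{\log N}$. Then $\mathbb P(\|Z\|>\kappa)\le N^{-4}$ and
$\E(\|Z\|-\kappa)_+\le C/N$. Let $\theta:=\kappa h/r_0\le1$ and
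\[
\mathcal K:=\{y:\|y\|\le3,\ y+\kappa h\B\subset Q'\},\qquad y^\circ:=(1-\theta)y^* .
\]
The set $\mathcal K$ is convex and contains $0$. By \eqref{eq:rounded} and convexity,
the ball $y^\circ+\kappa h\B=(1-\theta)y^*+\theta r_0\B$ lies in $Q'$, and
$F\le f^*+\theta P\eps\le f^*+\eps$ on it. Therefore
\begin{equation}\label{eq:comparator}
y^\circ\in\mathcal K,\qquad F_h(y^\circ)\le f^*+\eps+C/N\le f^*+C\eps .
\end{equation}

\smallskip\noindent\emph{Step 2: the budget.}
We call Algorithm~\ref{alg:grad} $T:=\lceil(h\eps)^{-1/2}\rceil$ times, with
$n:=\lfloor cN/T\rfloor$. Since $N=d^2h^{-2-2q}$ and $q\ge2$,
\[
\frac{Td^6h^{-4}}N\le2d^{17/4}h^{(3q-5)/2}\le2d^5\sqrt h .
\]
Our hypothesis on $N$ makes this as small as we wish. For small $c$, all the calls
together use at most $N/2$ comparisons. By Lemma~\ref{lem:grad}, conditionally on the
past, the error $e_t$ of call $t$ satisfies $\|\E e_t\|\le C\eps$ and
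$\E\|e_t\|^2\le CT\eps^2$.

\smallskip\noindent\emph{Step 3: acceleration.}
We use the scheme of \cite{Lan}, and repeat its analysis because our estimates are
biased. Put $H:=2T^2\eps\ge2/h$, $\alpha_t:=2/(t+1)$ and $\eta_t:=t/(2H)$. Start from
$y_0=\bar y_0=0$. At step $t$, let $g_t$ be the gradient estimate at
$p_t:=(1-\alpha_t)\bar y_{t-1}+\alpha_ty_{t-1}$, and set
\[
y_t:=\Proj_{\mathcal K}(y_{t-1}-\eta_tg_t),\qquad
\bar y_t:=(1-\alpha_t)\bar y_{t-1}+\alpha_ty_t .
\]
Write $E_t:=F_h(\bar y_t)-F_h(y^\circ)$, $D_t:=\|y_t-y^\circ\|^2$ and
$\delta_t:=y_t-y_{t-1}$. Smoothness and convexity of $F_h$ give the first inequality
below, and the projection gives the second:
\begin{gather*}
E_t\le(1-\alpha_t)E_{t-1}+\alpha_t\ip{g_t-e_t}{y_t-y^\circ}
+\frac{\alpha_t^2}{2h}\|\delta_t\|^2,\\
\ip{g_t}{y_t-y^\circ}\le\frac{D_{t-1}-D_t-\|\delta_t\|^2}{2\eta_t}.
\end{gather*}
We also have $\alpha_t/(2h)\le1/(4\eta_t)$ and
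$-\ip{e_t}{\delta_t}\le\eta_t\|e_t\|^2+\|\delta_t\|^2/(4\eta_t)$. Together these yield
\[
\frac{t(t+1)}2E_t\le\frac{t(t-1)}2E_{t-1}+H(D_{t-1}-D_t)
+\frac{t^2}{2H}\|e_t\|^2-t\ip{e_t}{y_{t-1}-y^\circ}.
\]
Sum over $t\le T$, take expectations and use $\|y_{t-1}-y^\circ\|\le6$. We obtain
\[
\E E_T\le C\Big(\frac H{T^2}+\frac{T^2\eps^2}H+\eps\Big)\le C\eps .
\]
The output is $\hat x:=z+S\bar y_T\in Q$. By $F\le F_h$ and \eqref{eq:comparator}, its
expected error is at most $C\eps$.

\smallskip\noindent\emph{Step 4: feasibility of the queries.}
The actual algorithm stops and outputs $0$ if a query would leave $Q$, or if the
rounding procedure gives up. Since $p_t\in\mathcal K$, a query leaves $Q$ with
probability at most $2N\cdot N^{-4}$. Otherwise the run coincides with the one
analyzed above. Every point of $Q$ has error at most $2$. So this event and the
failure of Lemma~\ref{lem:round} add at most $C/N\le C\eps$ to the expected error.
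\qed

\section{Lower bound for one answer}\label{app:one}

Here $\psi$ need not have a Taylor expansion. We hide a slope by correcting the mean
answer separately at each distance.

\begin{lemma}\label{lem:rough}
Under Assumption~\ref{as:exact}, for every $h\in(0,1]$ there is a random $1$-Lipschitz
$\varphi$ on $[-2,2]$ with $\E\varphi(x)=ch^qx$ and
$|\E\psi(\varphi(x)-\varphi(y))|\le h^{1+q}$ for all $x,y\in[-2,2]$.
\end{lemma}

\begin{proof}
After changing $L_0$ and $L$, the bounds on $\rho$ hold for all $T\le2$. Also
$|\psi(t)|\le C|t|$ on $\R$. For each signed measure below,
$\int\psi(\varphi(y+t)-\varphi(y))\,d\fm$ depends only on $t\in[0,4]$. We call this
function of $t$ its \emph{response}.

\emph{Step 1: a bump on which $\psi$ is not additive.}
Put $D(a,b):=\psi(a+b)-\psi(a)-\psi(b)$ and $r(t):=\psi(t)-\lambda t$. Iterating
$r(t)=2r(t/2)+D(t/2,t/2)$ gives
\[
\rho(T)\le2^n\rho(2^{-n}T)+2^n\sup_{0<A\le T}|D(A,A)| .
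\]
Fix $n$ with $L2^{-nq}\le L_0/2$. Then for each $T\le1$, some $A\in(0,T]$ has
$|D(A,A)|\ge cT^{1+q}$.

Given $w\in(0,1]$, take $T=\vartheta w$ and this $A$. Define
\[
B(s):=\min\{A,s,w-s\}_+,\qquad g(t):=\int D\big(B(s+t),B(s)\big)\,ds .
\]
Since $D(a,0)=0$, the function $g$ is supported in $[-w,w]$. The integrand is at most
$3\rho(2T)$ in absolute value. Moreover $B=A$ on all but a fraction $2\vartheta$ of
$[0,w]$. Hence $\int g=w^2\big(D(A,A)+O(\vartheta T^{1+q})\big)$. For a small constant
$\vartheta$ we get
\begin{equation}\label{eq:g}
\Big|\int g\Big|\ge cw^{3+q},\qquad \|g\|_1\le C\Big|\int g\Big| .
\end{equation}

\emph{Step 2: a correction at one distance.}
Let $\ell\ge w$ and $\tau\in[w,3\ell]$. Cut $\R$ into cells of length $4\ell$ with a
uniformly random offset. On the cell with left end $u$, put
\[
\varphi(x):=X\,B(x-u-\tau)-X'\,B(x-u),
\]
where the bits $X\in\{0,1\}$ are fair and independent across cells. In law I we take
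$X'=X$, and in law II we take $X'=1-X$.

Given the offset, the two laws have the same one-point distributions. Their two-point
distributions also agree, unless the points lie in the two different bumps of one
cell. In that case, if the bumps have heights $a$ and $b$ at these points, the mean
answers differ by $\frac12D(a,b)$. Now average over the offset. The signed measure
$\mathfrak n_\tau:=8\ell\,(\text{law I}-\text{law II})$ has mean zero, total variation
at most $16\ell$, and response $g(t-\tau)$.

\emph{Step 3: cancelling a slope.}
Let $\fm_0$ be the law of $a\id$, where $a$ has a smooth density $\chi$ supported in
$[\frac12,1]$. Its mean is $\bar a\id$ with $\bar a\ge\frac12$. Its response is
\[
\Theta(t)=\frac1t\int\psi(s)\chi(s/t)\,ds,\qquad\text{so}\qquad
|\Theta^{(i)}(t)|\le C_i\,t^{1-i}\quad(t>0).
\]
Take a smooth $\omega\ge0$ supported in $[\frac12,2]$ with
$\sum_{j\in\mathbb Z}\omega(2^{-j}t)=1$ for $t>0$. For each power of two
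$\ell\in[h,4]$ put $\Theta_\ell(t):=\Theta(t)\omega(t/\ell)$. Then
$\Theta-\sum_\ell\Theta_\ell$ vanishes on $[2h,4]$ and is $O(h)$ on $[0,2h]$.

Let $K:=\lceil2(3+q)/q\rceil$. At scale $\ell$, apply Steps 1 and 2 with
$w:=\ell\,(h/\ell)^{1/K}/(4K)$. Put
\[
\bar g:=\frac{g}{\int g},\qquad \mathsf DF:=F-\bar g*F,\qquad
W:=\sum_{i=0}^{K-1}\mathsf D^i\Theta_\ell .
\]
Then $\bar g*W=\Theta_\ell-\mathsf D^K\Theta_\ell$. Both $W$ and $\mathsf D^K\Theta_\ell$
are supported in $[\ell/4,3\ell]$. By \eqref{eq:g}, $\|\mathsf DF\|_1\le C\|F\|_1$ and
$\|\mathsf DF\|_\infty\le Cw\|F'\|_\infty$. Hence
\[
\|W\|_1\le C\ell^2,\qquad
\|\mathsf D^K\Theta_\ell\|_\infty\le Cw^K\ell^{1-K}\le Ch .
\]
The measure $\fm_\ell:=(\int g)^{-1}\int W(\tau)\,\mathfrak n_\tau\,d\tau$ has mean zero
and response $\bar g*W$. Its total variation is at most
\[
C\ell^3w^{-3-q}\le Ch^{-q}(h/\ell)^{q/2}.
\]

The intervals $[\ell/4,3\ell]$ have bounded overlap. So $\fm_0-\sum_\ell\fm_\ell$ has
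mean $\bar a\id$, response $O(h)$ and total variation $O(h^{-q})$. Apply
Lemma~\ref{lem:signed} with $Z=Ch^{-q}$ and $C$ large enough. The case $x<y$ follows
by oddness.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\noindent\emph{Step 1: the instances.}
Let $h:=(d/N)^{1/(2+2q)}$ and take $\varphi$ from Lemma~\ref{lem:rough}. Let $v$ be
uniform on $\{\pm d^{-1/2}\}^d$. A rater has loss $\varphi(\ip vx)$ with probability
$\frac14$, loss $2\mu\|x\|^2$ with probability $\frac14$, and loss $0$ otherwise. All
these losses are $1$-Lipschitz on $2\B$. The objective is
\[
f_v(x)=\frac\mu2\|x\|^2+a\ip vx,\qquad a=ch^q .
\]

\smallskip\noindent\emph{Step 2: the information.}
Compare with the population in which $\varphi$ is replaced by $0$. It does not depend
on $v$, and its mean answers lie in $[-\frac14,\frac14]$. The mean answers of the two
populations differ by at most $h^{1+q}/4$. By the $\chi^2$ bound, each answer
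contributes at most $h^{2+2q}/15$ to the divergence between the transcripts. So the
mutual information $\mathcal I$ between $v$ and the transcript is at most $d/15$.

Let $\bar v$ be the posterior mean of $v$. Since
$\log\E e^{\ip\theta v}\le\|\theta\|^2/(2d)$, the Donsker--Varadhan inequality gives
$\E\|\bar v\|^2\le2\mathcal I/d\le\frac2{15}$.

\smallskip\noindent\emph{Step 3.}
We have $\E f_v(\hat x)=\E\big[\frac\mu2\|\hat x\|^2+a\ip{\bar v}{\hat x}\big]$. If
$a\ge\mu$, this is at least $-a\sqrt{2/15}$, while $f_v^*\le f_v(-v)\le-a/2$. If
$a<\mu$, it is at least $-a^2\E\|\bar v\|^2/(2\mu)\ge-a^2/(15\mu)$, while
$f_v^*=-a^2/(2\mu)$. In both cases the expected error is at least
$\frac18\min\{a,a^2/\mu\}$. \qed

\end{document}
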